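# Linear-Space Algorithms for Closest Groups and Agglomerative Clustering Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agglomerative clustering algorithm must repeatedly identify a closest pair, or more generally a closest group of r clusters, in a changing set of at most n clusters. We determine, up to one logarithmic factor, the time-space complexity of this problem when the closeness criterion is arbitrary and can only be evaluated. For every fixed r ≥ 2 and every s between 1 and n, a deterministic algorithm handles each insertion or deletion in O(n^r/s) worst-case time with O(s) words of working space. Every deterministic algorithm that retains B bits needs Ω(n^r/min{B,n}) evaluations per update. In particular, linear space suffices for the optimal update time O(n^(r−1)). To our knowledge, this was previously known only for r = 2 and only as an amortized bound (Chan 2020).

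Consequently, centroid methods that agglomerate r clusters at a time need only O(n^r) evaluations and O(n) words besides the cluster descriptions. We also treat combinatorial methods whose dissimilarity matrix can be read but not altered. Each can be executed exactly in O(n) space and O(n²H) time, where H is the mean depth of the resulting hierarchy.

**Keywords:** Algorithm complexity; Centroid clustering method; Closest pair; Dynamic data structure; SAHN clustering method; Time-space tradeoff.

## 1. Introduction

A sequential, agglomerative, hierarchical, nonoverlapping (SAHN) clustering method starts from n singleton clusters and repeatedly replaces a closest pair i, j by their union h. In a *combinatorial* method the input is a matrix of dissimilarities, and the dissimilarity between h and another cluster l is

$$d(h,l)=F\big(d(i,l),\,d(j,l),\,d(i,j),\,n_i,\,n_j,\,n_l\big). \qquad (1)$$

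Here n_i is the size of i, and F is computable in constant time. The recurrence of Lance and Williams (1967) has this form. In a *centroid* method each cluster has a short description, such as a point in k dimensions, from which dissimilarities are computed on demand.

Day and Edelsbrunner (1984) drew up a list of methods having algorithms with O(n²) time and O(n) space. Single linkage (Sibson 1973) and the minimum variance method for points (Murtagh 1983) were already on it. They added the centroid methods for norms in fixed dimension, by showing that a point is the nearest neighbor of at most 3^k − 1 others. A deletion therefore invalidates few of the nearest neighbors stored by the algorithm of Anderberg (1973).

Without geometry, one deletion can invalidate them all, so the algorithm must itself limit how much of its information depends on any one object. We study this difficulty in the following general form.

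Fix r ≥ 2; constants may depend on r. Objects have names 1,…,n, and initially none is *present*. An *update* inserts or deletes one object, and a reused name denotes a new object. A *group* is a set of r present objects. A criterion f assigns each group a value in a totally ordered set, and this value is fixed while its members remain present. The *closest group problem* is to report a group of least value after each update.

Evaluations and comparisons take constant time, and names and values occupy O(1) words. An object may be evaluated until its deletion is complete. Presence is recorded in read-only flags, which do not count as working space; this matters only when the space is sublinear.

**TABLE 1. Bounds for the Closest Group Problem**

| Source | r | Time per update | Space |
|---|---|---|---|
| Priority queues (Day and Edelsbrunner 1984) | 2 | O(n log n) | O(n²) |
| Eppstein (2000) | 2 | O(n) | O(n²) |
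| Eppstein (1995, 2000) | 2 | O(n log² n), amortized | O(n) |
| Chan (2020) | 2 | O(n), amortized | O(n) |
| Chan's structure for each set of r − 2 objects | any | O(n^(r−1)), amortized | O(n^(r−1)) |
| Theorem 3.5, with s = n | any | O(n^(r−1)), worst case | O(n) |
| Theorem 3.5, with 1 ≤ s ≤ n | any | O(n^r/s), worst case | O(s) |

Table 1 summarizes the bounds. Dobkin and Suri (1991) treat pairs when deletion times are announced in advance. Eppstein (1995, 2000) removes this restriction and asks whether linear update time requires quadratic space. Chan (2020) shows that linear space suffices in the amortized sense. His result already gives O(kn²) time, with O(n) additional space, for centroid methods that agglomerate pairs.

Our main result, in section 3, goes beyond this work in three ways. It covers every r, reducing the space in the fifth row of Table 1 by a factor n^(r−2). It bounds the time of every single update. It also covers every sublinear amount of space, with a lower bound that matches up to the length of a word. The last two properties appear to be new even for pairs. Section 4 applies the result to centroid methods.

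For combinatorial methods, the standard algorithms overwrite a copy of the matrix (Müllner 2011). The linear-space complete linkage algorithm of Defays (1977) depends on the input order and need not return the hierarchy defined above. Yu et al. (2021) cluster points by several reducible methods in linear space, and Bateni et al. (2024) use the height of the hierarchy as a complexity parameter for average linkage. In section 2 we give one exact linear-space algorithm for all combinatorial methods. Its time is O(n² log n) when the hierarchy has logarithmic mean depth, but its worst-case bound is cubic.

## 2. A Combinatorial SAHN Clustering Algorithm

We keep no matrix. For each agglomerated cluster we store only its two parts, their dissimilarity, its size and its time of formation.

**Lemma 2.1** *If clusters x and y have existed at the same time, then d(x,y) can be computed in O(n_x n_y) time and O(n) space.*

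*Proof.* For two singletons, read the input. Otherwise let h be whichever of x and y was formed later, let i and j be its parts, and let l be the other cluster. Then l coexisted with both i and j. Compute d(i,l) and d(j,l) recursively and apply (1). The recursion has n_x n_y leaves and depth less than n. ●

This leads to a weighted closest pair problem. Objects have positive integer weights w(x), whose sum never exceeds a *capacity* N. Evaluating d(x,y) takes O(w(x)w(y)) time. The weight of an update is the weight of its object. We adapt to this setting the idea, for which we credit Chan (2020), of limiting how often an object may be chosen as a neighbor and passing overloaded objects to a smaller structure.

If N < 24, use exhaustive search. Otherwise divide the updates into *phases*. A phase accepts updates while their total weight is at most N/24. The update that would exceed this limit is applied to the set, and a new phase then starts from scratch.

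Objects issue *tickets*. When x *buys*, it evaluates d(x,y) for every other object y with unsold tickets. It then takes w(x) tickets one at a time, each from the nearest such object that still has one, and stops early if none remains. The purchase is *full* if x obtains w(x) tickets. A purchase takes O(w(x)N) time, and each ticket is stored with the corresponding dissimilarity.

Objects with no unsold tickets are kept in a *child*, which is a structure of the same kind with capacity N/8. Table 2 gives the rules.

**TABLE 2. Weighted Closest Pair Algorithm**

| Event | Action |
|---|---|
| Start of a phase | Create an empty child. Give each object y a stock of 24w(y) tickets. Let every object buy. |
| Insertion of x | Give x no stock, insert it into the child, and let it buy. |
| Deletion of x | Delete x from the child if it is there. Destroy all tickets that x issued or held. Every object that has now lost all tickets of a full purchase buys again. |
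| After a purchase | Insert into the child each object whose stock has just run out. |
| Report | Return the closest among the child's pair and the pairs (x,y) in which x holds a ticket of y. |

**Lemma 2.2** *The Table 2 algorithm always reports a closest pair. From any initial set, it processes updates of total weight u in O(N² + Nu) time and O(N) space.*

*Proof.* Let (x,y) be a closest pair. If both objects are in the child, the child reports an equally close pair. Otherwise one of them, say y, has unsold tickets and has had them throughout the phase. The last purchase of x was then full, and all its tickets came from objects at least as close to x as y is. One of these tickets survives, since otherwise x would have bought again. So the report is correct.

Let I and D be the weights inserted and deleted during a phase, so that I + D ≤ N/24. Deleted objects issued at most 24D tickets, and each repeated purchase by x follows the loss of w(x) of those tickets. The sum of w(x) over all purchases of the phase is therefore at most

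$$N+I+24D\le 2N.$$

Thus the purchases take O(N²) time, and the objects that sell out have total weight at most 2N/24. The child receives insertions of total weight at most N/12 + N/24 = N/8, which respects its capacity. Its updates have total weight at most N/8 + N/24 = N/6.

A structure of capacity N passes through at most 1 + 24u/N phases on updates of total weight u. Hence the child passes through at most 33 phases during one phase of its parent. At most N tickets are held at any time, so the other work is O(N) per update. The time P(N) for a phase, including all descendants, satisfies

$$P(N)\le O(N^2)+33\,P(N/8).$$

Since 33 < 64, we have P(N) = O(N²), which gives the time bound. Stocks are stored as counters, so the space is O(N + N/8 + ⋯) = O(N). ●

Let H be the mean, over the n objects, of the number of agglomerations in which an object takes part.

**Theorem 2.3** *With read-only access to the dissimilarity matrix, every combinatorial SAHN method can be executed exactly in O(n²H) time and O(n) space.*

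*Proof.* Use the current clusters as objects, their sizes as weights, and N = n. Evaluate dissimilarities by Lemma 2.1 in one shared work area. Forming h takes two deletions and one insertion, of total weight 2n_h. The sizes of all agglomerated clusters sum to nH, so Lemma 2.2 applies with u = 2nH. ●

No reducibility or monotonicity is required of the method.

## 3. Minimization Problems in r Variables

We solve a slightly more general problem, which is better suited to recursion. An *instance* has disjoint classes X_1,…,X_r of present objects, initially empty, with capacities N_1,…,N_r ≥ 1. A *tuple* consists of one object from each class, and f assigns values to tuples. Put

$$m=\min_i N_i,\qquad V=N_1N_2\cdots N_r,$$

and number the classes so that N_1 = m. Note that m ≤ V/m.

An instance does not store its classes. It can scan X_i in order of names in O(N_i) time, and it is told of each update as it occurs.

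A *search* takes an object x and a sorted set Y of O(m) objects. It finds a least tuple that contains x and has no other member in Y, if there is one. Nested scans, each merged with Y, perform a search in O(V/m) time and O(1) further space.

Fix an integer b with 1 ≤ b ≤ m. We shall maintain a set of O(b) objects that contains two members of some least tuple. The number of changes to this set per update will be bounded independently of m/b. Making m/b a large constant then shrinks the subproblems faster than it multiplies their updates.

The first tool is a *survey*, which runs while updates continue. An object present at its start is *old*, and one inserted later is *new*. The survey extends the nearest neighbor path of Eppstein (1995) to tuples, but it remembers only O(b) links of the path. It keeps:

- at most 7b *records*, each consisting of a tuple e, its value, and a set S_e that meets e;
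- a threshold τ, initially greater than every value;
- a set S, initially empty;
- a cursor, initially before the first name of X_1.

Let Z consist of the present objects that are new or belong to S_e for some retained record. A deleted object is removed from S and from every S_e, but the records and their values are kept. Table 3 describes one step.

**TABLE 3. One Step of a Survey**

| Algorithm | Time Complexity |
|---|---|
| 1. If S is empty, advance the cursor to the next object x of X_1 outside Z, and put S = {x}. If there is no such object, the survey is complete. | O(m) |
| 2. By one search from each member of S, find a least tuple e that meets S and avoids Z. | O(V/m) |
| 3. If there is no such tuple, or if f(e) ≥ τ, empty S. Otherwise record e with S_e = S, and replace S by e − S_e. | O(b) |
| 4. If there are now 7b + 1 records, discard one of greatest value and set τ to that value. | O(b) |

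The set S is disjoint from Z and has at most r members. All retained values are at most τ, so τ never increases. An object is *examined* in a step if it belongs to S at line 2. Every old object in Z has been examined.

The survey does not remember all the objects it has examined. The next lemma shows that the threshold makes this unnecessary.

**Lemma 3.1**

*(i) Between steps, let t be a tuple of old objects that contains an examined object and has f(t) < τ. Then t meets S_e for some retained record.*

*(ii) Each object belongs to at most two of the tuples ever recorded.*

*(iii) The survey is complete within 4m steps, and every old object still in X_1 has then been examined.*

*Proof.* (i) Consider the first step that examined a member of t. At that step t met S. It also avoided Z, because its members are old and none had been examined before. So line 2 found a tuple e with f(e) ≤ f(t). This value is below the present threshold, and hence below all earlier thresholds, so e was recorded. It has not been discarded, since that would have made τ ≤ f(e). The set S_e meets t.

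(ii) A tuple about to be recorded consists of old objects, avoids Z, and has value below τ. By (i), none of its members was examined in an earlier step. Each of its members is examined in this step or in the next, unless it is deleted first. An object that first occurs in the tuple recorded at step j can therefore recur only at step j + 1.

(iii) Each recorded tuple contains one of the at most m old objects of X_1. By (ii), at most 2m tuples are recorded. A step that reaches line 2 either moves the cursor to another old object or immediately follows a recording. There are at most 3m such steps, and one more detects completion. An old object passed by the cursor was either placed in S or was already in Z. In both cases it has been examined. ●

The second tool is a *working set* U, which is empty when the survey starts. To *post* an object g as a *guard*, add g to U and search for a least tuple that contains g and has no other member in U. If one exists, add its other members to U and call them the *partners* of g. A posting adds at most r objects to U.

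Every new object is posted when it is inserted. A deleted object leaves U, and if it was a partner of a present guard, that guard is posted again. The former partners of that guard stay in U but cease to be partners. An object can become a partner only on entering U, so each update causes at most one posting.

**Lemma 3.2** *If some least tuple contains a guard, then some least tuple has at least two members in U.*

*Proof.* Let the least tuple t contain the guard g, and suppose that its other members are outside U. They are then old and have been outside U throughout. The last posting of g therefore found a tuple t′ with f(t′) ≤ f(t). No member of t′ has since been deleted, or g would have been posted again. So t′ is a least tuple and lies in U. ●

We now schedule these tools in overlapping generations, in the manner of global rebuilding (Overmars 1983). Divide the updates into *periods* of b updates each. At the start of every period a *generation* is born, with its own survey and working set, and it lives for four periods.

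During its first three periods, a generation reacts to each update as described above. It then does the work in Table 4. Let W be the union of the working sets of the living generations, stored as r sorted lists with multiplicity counts.

**TABLE 4. The Life of a Generation**

| Period | Scheduled work at each update |
|---|---|
| 1 | Perform ⌈4m/b⌉ survey steps, or stop if the survey is complete. |
| 2 | Take up to seven retained records not yet treated, and post the present members of their sets S_e. |
| 3 | None. |
| 4 | Post no guards. Remove from U the deleted object, if any, and up to 9r² other objects. |

**Lemma 3.3** *This schedule takes O(V/b) worst-case time per update and O(b) space. Moreover:*

*(i) |W| ≤ 36r²b at all times;*

*(ii) apart from the removal of a deleted object, an update causes at most 18r² insertions into or removals from W;*

*(iii) after each update, if a tuple exists, some least tuple has at least two members in W.*

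*Proof.* A generation makes at most 3b postings in reaction to updates, and at most 7br postings for records. It therefore adds at most 3br + 7br² ≤ 9br² objects to its working set, which is empty by the end of its fourth period. At most four generations are alive, which gives (i).

In one update, the three younger generations together add at most 3r + 7r² objects, and the oldest removes at most 9r². This gives (ii). An update involves O(m/b) searches and O(m/b) list operations of cost O(m), and each generation stores O(b) words. The time and space bounds follow.

For (iii), by Lemma 3.2 it suffices to find a least tuple containing a guard of a generation in one of its first three periods. During the first two periods of the whole process, every object is a guard of the first generation.

At any later time, consider the generation in its third period. Its survey is complete and all its records have been treated. Let t be a least tuple. If t contains a new object, it contains a guard. Otherwise its member in X_1 has been examined, by Lemma 3.1(iii). If f(t) < τ, then t contains a guard by Lemma 3.1(i).

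There remains the case f(t) ≥ τ. A record has then been discarded, so exactly 7b records are retained, all of value at most τ. At most 3b deletions have occurred since the generation was born. By Lemma 3.1(ii), they have destroyed at most 6b of the recorded tuples. Some retained tuple e is therefore intact. It satisfies f(e) ≤ τ ≤ f(t), so it is least. It meets S_e, so it contains a guard. ●

**Theorem 3.4** *A least tuple of an instance can be maintained in O(V/m) worst-case time per update and O(m) space.*

*Proof.* Put

$$\lambda=20r^4,\qquad b=\left\lfloor \frac{m}{36r^2\lambda}\right\rfloor,\qquad \mu=36r^2b\le \frac m\lambda .$$

If b = 0, then m = O(1), and one search from each object of X_1 suffices after every update.

Otherwise maintain W by Lemma 3.3. For each pair i < j, maintain a *child* instance recursively. Its classes in positions i and j are W ∩ X_i and W ∩ X_j, each of capacity μ. Its other classes are those of its parent, which it reads without copying. By Lemma 3.3(iii), the least of the children's answers is a least tuple.

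When told of an update, an instance first informs the children that read the changed class directly. It next removes the object from W, if it was deleted, and then does its own work. Each change of W is passed at once to the children that read the changed list. Every child thus sees a legal sequence of single updates.

By Lemma 3.3(ii), one update causes at most

$$(18r^2+1)\binom r2\le 10r^4=\lambda/2$$

updates of children. A child has least capacity m′ = μ, and the product V′ of its capacities satisfies

$$\frac{V'}{m'}=\frac{V\mu}{N_iN_j}\le\frac1\lambda\cdot\frac Vm .$$

Since m/b = O(1), an instance's own work per update is at most cV/m for a constant c. By induction on m, its total work is at most

$$\frac{cV}{m}+\frac\lambda2\cdot\frac{2cV}{\lambda m}=\frac{2cV}{m}.$$

An instance itself stores O(m) words, and the least capacities of its children sum to at most m/2. The total space is therefore O(m). ●

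**Theorem 3.5** *Let r ≥ 2 be fixed and let 1 ≤ s ≤ n. For every criterion f, the closest group problem can be solved deterministically in O(n^r/s) worst-case time per update with O(s) words of working space.*

*Proof.* Let the classes be r copies of the set of present objects, each of capacity n, scanned by means of the flags. Give tuples that repeat an object a value greater than that of every group. Treat an update as r successive updates, one per copy. The intermediate classes are determined by the flags, the updated name and a counter.

Apply the construction of Theorem 3.4. At the root only, replace b by min{b,s} and put μ = 36r²b for this new b. Unless n = O(1), we then have b = Θ(s). The root takes O(n^r/s) time and O(s) space by Lemma 3.3. Its O(1) children take O(n^(r−1)) time and O(μ) = O(s) space by Theorem 3.4. ●

The lower bound uses a counting argument in the style of Borodin and Cook (1982). It places no restriction on the computation performed within an update.

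**Theorem 3.6** *Suppose that a deterministic algorithm for the closest group problem retains at most B ≥ 1 bits between updates. Then for some criterion with values in {1,…,n} and some sequence of at most 2n updates, it averages Ω(n^r/min{B,n}) evaluations per update.*

*Proof.* First insert n objects with f identically 2. Every group except the one finally reported must be evaluated, since its value could otherwise be 1. This proves the bound Ω(n^(r−1)). Putting p = ⌊n/(2r)⌋ and q = B + 1, we may therefore assume that q ≤ p − 1.

Choose a sequence e_1,…,e_p of disjoint r-sets uniformly at random. Put f(e_t) = t, and give all other groups the value p + 1. Insert all n objects. Then, for t = 1,…,p − 1, delete the member of e_t with the least name. After deletion t the algorithm must report e_(t+1).

Consider a block of q consecutive deletions, and fix all the sets e_t except the q that the block must report. These have at least M^q equally likely completions, where

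$$M=\binom{\lceil n/2\rceil}{r}.$$

Call each evaluation and each report an *event*. Encode a completion by the retained bits at the start of the block and, for each of its q sets, the position of the first event in the block that names that set.

The block can be replayed from this code. An evaluated group is one of the fixed sets, a set identified by the code at or before that event, or a group of value p + 1. The deletions and flags are determined by the fixed sets and the preceding reports. So the code determines the completion.

It follows that at most 2^B(M/2)^q = M^q/2 completions give a block with at most M/2 events. The expected number of evaluations in the block is therefore at least M/4 − q = Ω(n^r). There are ⌊(p − 1)/q⌋ = Ω(n/B) disjoint blocks. Hence some choice of the sets forces Ω(n^(r+1)/B) evaluations in at most 2n updates. ●

With s = n, the time in Theorem 3.5 is thus optimal even among algorithms with unlimited space. For smaller s and words of O(log n) bits, it is optimal within a factor O(log n).

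The construction can also exploit a criterion that admits fast searches.

**Corollary 3.7** *Let all capacities be at most n. Suppose that, given an object and subsets of the other classes, a least tuple formed from them can be found in Q(n) ≥ n time and O(n) space. Then a least tuple can be maintained in O(n) space and worst-case time $Q(n)\,2^{O(\sqrt{\log n})}$ per update.*

*Proof.* In Theorem 3.4 take $\lambda=\max\{20r^4,\,2^{\sqrt{\log_2 n}}\}$. An update of an instance uses O(λ) searches and list operations, each of cost O(Q(n)), and causes at most 10r⁴ updates of children. The recursion has depth O(√log n). All searches share one work area. ●

For example, the minimum of |x + y + z| over three changing sets of real numbers can be maintained in linear space and n^(1+o(1)) worst-case time, since sorting and merging perform a search in O(n log n) time.

## 4. A Centroid Clustering Algorithm for Groups

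An *r-group centroid method* is a procedure with the following properties.

(A1) Each cluster has a description of O(k) words.

(A2) The value of a group of r clusters is computed from their descriptions in O(k) time.

(A3) While at least r clusters remain, a group of least value is replaced by fewer than r clusters, whose descriptions are computed in O(k) time.

For r = 2 this includes the unweighted and weighted centroid methods, with no geometric condition on the dissimilarity. An example with r = 3 is the jet clustering method of Lönnblad (1993), which replaces three clusters by two.

**Theorem 4.1** *For fixed r ≥ 2, every r-group centroid method can be executed in O(kn^r) time, with O(n) words besides the O(kn) words for descriptions. After initialization, each iteration takes O(kn^(r−1)) time in the worst case. A deterministic algorithm that works for every criterion, and learns of it only by evaluations, needs Ω(n^r) evaluations.*

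*Proof.* Use Theorem 3.5 with s = n. Initialization consists of n insertions. Each of the fewer than n iterations makes r deletions and fewer than r insertions, reusing the freed names. By the first paragraph of the proof of Theorem 3.6, identifying the first group already requires Ω(n^r) evaluations. ●

Ties can be resolved by any fixed order on groups that is as cheap to evaluate as the criterion, by making that order part of the value.

## 5. Conclusion

For an arbitrary criterion on groups of any fixed size, linear space suffices to maintain a closest group in optimal worst-case time. Below linear space, the product of update time and space is n^r up to a logarithmic factor. Lemma 3.1 takes the place of the packing bound of Day and Edelsbrunner: the survey arranges that at most two records depend on any one object.

Three questions remain.

We have not decided whether complete linkage and group average can be executed in O(n²) time and O(n) space on every read-only matrix. Theorem 2.3 comes within a logarithmic factor only when the mean depth is logarithmic.

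The bounds of Theorems 3.5 and 3.6 differ by the length of a word. It would be of interest to know whether O(n) bits suffice for linear update time when r = 2 and values have O(log n) bits.

Finally, the overhead in Corollary 3.7 exceeds every power of log n. For pairs, Eppstein (1995) achieves polylogarithmic overhead in the amortized sense. We do not know whether this is possible in the worst case.
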